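# Testing for pure jump processes by counting wrapped increments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jing, Kong and Liu (2012) test for a diffusion component by counting small increments. Jumps bias this count, which forces a narrow window and a slow central limit theorem. We count instead the increments that are small modulo a shrinking period. Under the null hypothesis the resulting indicators converge in total variation to independent coin tosses, with an explicit error bound. The count satisfies a pivotal stable central limit theorem at rate $\sqrt n$, with no stable-like structure imposed on the jumps. A weighted version allows the volatility to vanish and covers a strictly larger class than the test of Kong, Liu and Jing (2015). One choice of period gives consistency for every jump activity below 2, and the count attains the best possible exponent of the type II error against symmetric stable processes. We also obtain the null distribution and consistency under microstructure noise.

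## 1. Introduction

Pure jump processes are a common alternative to jump diffusions as models of asset prices. Since very active small jumps resemble a Brownian motion, it is natural to ask whether high-frequency data can tell the two kinds of model apart.

Let the log price be an Itô semimartingale on $(\Omega,\mathcal F,(\mathcal F_t),P)$,

$$Y_t=Y_0+\int_0^t\sigma_s\,dW_s+J_t,$$

$$J_t=\int_0^tb_s\,ds+\int_0^t\!\!\int_{|x|\le1}x\,(\mu-\nu)(ds,dx)+\int_0^t\!\!\int_{|x|>1}x\,\mu(ds,dx).$$

Here $\sigma$ is càdlàg and adapted, and the jump measure $\mu$ has compensator $\nu(dt,dx)=dt\,F_t(dx)$. The problem is to test

$$H_0:\int_0^T\sigma_s^2\,ds>0\qquad\text{against}\qquad H_1:\int_0^T\sigma_s^2\,ds=0 .$$

Write $\Omega_0$ and $\Omega_1$ for these two events, and let $\Omega_+=\{\inf_{t\le T}\sigma_t^2>0\}$.

The tests of Aït-Sahalia and Jacod (2010) and Cont and Mancini (2011) need jumps of finite variation under $H_0$. Jing, Kong and Liu (2012), hereafter JKL, removed this restriction by counting, at two time scales, the increments smaller than $\alpha\Delta_n^\varpi$, where $\Delta_n$ is the sampling step. Their Theorem 1 concerns a nondegenerate Markov diffusion with independent stable-like jumps of index $\beta$. It requires $\varpi>\max(1/2,\beta-1/2)$ and has rate $n^{3/4-\varpi/2}$, which deteriorates as $\beta$ approaches 2.

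The strongest later limit theorem that we know for this problem is due to Kong, Liu and Jing (2015), hereafter KLJ. It has rate $\sqrt n$ and holds on all of $\Omega_0$. It assumes that $\sigma$ is an Itô semimartingale and that the jumps are stable-like of index $\beta>1$, up to a term of finite variation.

In this paper the window of JKL is repeated periodically along the real line. This has the following consequences.

- The central limit theorem holds at rate $\sqrt n$ with known mean and variance. In the model of JKL it holds for every $\varpi>1/2$, whatever the jumps are. The whole sequence of indicators is close in total variation to coin tossing (Theorem 1).
- A weighted count has the same limit on all of $\Omega_0$. It covers the models of JKL and KLJ, jumps without stable-like structure, and the usual rough volatility models (Theorem 2).
- Consistency needs only an upper bound $r<2$ on the jump activity, and $r$ need not be known. Against symmetric stable processes, no test has a better type II error exponent (Theorem 3).
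- After pre-averaging, the null law remains asymptotically binomial under independent noise (Theorem 4). Both JKL and KLJ left the noisy case open.

Section 2 defines the statistics and Section 3 states the results. Section 4 reviews related work, and Section 5 treats noise. The proofs are in the Appendix.

We observe $Y$ at the times $t_j=j\Delta_n$, $0\le j\le n$, where $\Delta_n=T/n$ and $T$ is fixed. We write $\Delta_j^nY=Y_{t_j}-Y_{t_{j-1}}$.

## 2. Test statistics

### 2.1. A motivating example

Let $Y=\sigma W+L$, where $\sigma$ is constant and $L$ is a symmetric $\beta$-stable process. If $\sigma>0$, the jumps change the density of $\Delta_j^nY$ at zero by a relative amount of order $\Delta_n^{1-\beta/2}$. The condition $\varpi>\beta-1/2$ makes the sampling error of the count large enough to hide this bias.

Now reduce the increment modulo a period $p$. For every integer $l$,

$$\big|E\,e^{2\pi i l\Delta_j^nY/p}\big|\le \exp(-2\pi^2l^2\sigma^2\Delta_n/p^2).$$

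The right side does not involve $L$. If $p$ is slightly smaller than $(\Delta_n/\log n)^{1/2}$, the residue is therefore almost exactly uniform. If instead $\sigma=0$, the increments are of order $\Delta_n^{1/\beta}$, which is much smaller than such a $p$. The residues then gather at zero.

### 2.2. The statistics

Choose a period $p_n\in(0,1/2]$ and a number $q\in(0,1)$. Let $R_j\in[-1/2,1/2)$ be $\Delta_j^nY/p_n$ reduced modulo 1, and put

$$I_j=1\{|R_j|\le q/2\},\qquad U_n=\sum_{j=1}^nI_j,\qquad \mathcal T_n=\frac{U_n-nq}{\sqrt{nq(1-q)}} .$$

Thus $U_n$ counts the increments within $qp_n/2$ of the lattice $p_n\mathbb Z$. When $qp_n/2=\alpha\Delta_n^\varpi$, the count of JKL is the contribution of the lattice point 0. Our default period is

$$p_n=\alpha\sqrt{\Delta_n}/\log n,\qquad \alpha>0. \tag{2.1}$$

If the volatility may vanish on part of $[0,T]$, we discard the quiet stretches. Take $m_n=\lceil(\log n)^2\rceil$ and a sequence $\eta_n\to0$. Set $w_j=1$ if $j>m_n$ and at least half of the $m_n$ increments preceding $\Delta_j^nY$ exceed $\eta_n\sqrt{\Delta_n}$ in absolute value. Otherwise set $w_j=0$. Define

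$$\widetilde{\mathcal T}_n=\frac{\sum_jw_j(I_j-q)}{\sqrt{q(1-q)\sum_jw_j}},$$

with $\widetilde{\mathcal T}_n=\mathcal T_n$ if all weights are zero. Large values of either statistic are evidence against $H_0$.

## 3. Main results

### 3.1. Model assumptions

An Itô semimartingale $X$ with drift $b^X$, spot variance $c$ and jump kernel $F^X$ has the local exponent

$$\psi_t(\lambda)=-i\lambda b_t^X+\tfrac12\lambda^2c_t+\int\big(1-e^{i\lambda x}+i\lambda x1_{\{|x|\le1\}}\big)F_t^X(dx).$$

Our main assumption says that this exponent can be forecast a short time ahead, once we condition on whatever is exogenous. Fix $\kappa\in(0,1]$. The principal case is $\kappa=1$.

**Assumption 1.** For every $\chi>0$ there are a constant $K\ge1$, a filtration $(\mathcal G_t)$ to which $Y$ is adapted, a process $Z$ whose whole path is $\mathcal G_0$-measurable, and a $(\mathcal G_t)$-Itô semimartingale $X$, with the following properties. For all $\lambda\in\mathbb R$ and $0\le s\le u\le T$,

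$$|\psi_u(\lambda)|\le K(1+\lambda^2), \tag{3.1}$$

$$\big\|\psi_u(\lambda)-E[\psi_u(\lambda)\mid\mathcal G_s]\big\|_2\le K\big(\lambda^2(u-s)^{\kappa/2}+|\lambda|^{2-\kappa}+1\big). \tag{3.2}$$

With probability at least $1-\chi$,

$$Y=X+Z\quad\text{and}\quad c\ge\sigma^2/K\quad\text{on }[0,T]. \tag{3.3}$$

We say that Assumption 1 holds *globally* if one can take $\chi=0$.

**Assumption 2.** For some $r\in[1,2)$, the process $|b_t|+\int(|x|^r\wedge1)F_t(dx)$ is locally bounded.

**Assumption 3.** For some $v<\infty$, the paths of $\sigma$ have finite $v$-variation on $[0,T]$.

Assumption 3 is used only for the weighted statistic. It holds for Hölder paths of any order, and for semimartingales with any $v>2$ (Lépingle, 1976).

To check (3.2) it suffices to exhibit any $\mathcal G_s$-measurable forecast, because conditional expectation minimizes the $L^2$ error. The parameter $\chi$ permits the usual localization. Here are four examples.

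**(a) Independent jumps.** Let $Y$ be a diffusion $X$, with bounded drift and bounded Lipschitz coefficient $\sigma(\cdot)$, plus any independent pure jump Itô semimartingale $Z$. Put $Z$ in $\mathcal G_0$ and use the forecast $\lambda^2\sigma^2(X_s)/2$. Then $\kappa=1$. This contains the model of JKL.

**(b) Dependent jumps and leverage.** Suppose that

$$J_t=\int_0^tb'_s\,ds+\int_0^t\!\!\int\delta(s,z)\,\tilde{\mathfrak p}(ds,dz)+J'_t,$$

where $\tilde{\mathfrak p}$ is a compensated Poisson measure of intensity $dt\,\Lambda(dz)$, and $J'$ is the sum of its jumps and has jump kernel $F'$. Let $b'$, $\sigma$, $\int\delta^2d\Lambda$ and $\int(|x|\wedge1)F'_t(dx)$ be bounded, and assume

$$E(\sigma_u-\sigma_s)^2+E\!\int(\delta(u,z)-\delta(s,z))^2\Lambda(dz)\le K(u-s).$$

Take $X=Y$. Even if the components jump together,

$$\psi_u(\lambda)=\tfrac12\lambda^2\sigma_u^2+\int\big(1-e^{i\lambda\delta(u,z)}+i\lambda\delta(u,z)\big)\Lambda(dz)+O(1+|\lambda|).$$

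Forecast the first two terms by their values at $s$. The derivative of $1-e^{iy}+iy$ has modulus at most $|y|$, so the Cauchy–Schwarz inequality gives $\kappa=1$. After localization this contains Assumptions 3.1–3.3 of KLJ, which also imply our Assumptions 2 and 3.

**(c) Rough volatility.** Let $Y=Z+\sqrt{1-\varrho^2}\int\sigma\,dW'$, where $|\varrho|<1$ and the Brownian motion $W'$ is independent of $(Z,\sigma)$. Put $(Z,\sigma)$ in $\mathcal G_0$. The forecast error is then zero, so $\kappa=1$ however rough $\sigma$ is. This covers the rough Heston and rough Bergomi models with correlation $\varrho$, with any jumps included in $Z$.

**(d) Jumps without time regularity.** Suppose that $\sigma$ and the process in Assumption 2 are bounded, and that $\|\sigma_u-\sigma_s\|_2\le K(u-s)^H$. Drift and jumps contribute $O(1+|\lambda|^r)$ to the exponent of $Y$. Hence $\kappa=\min(2H,2-r)$.

### 3.2. Asymptotic results

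Put

$$\varepsilon_n=\sqrt n\,\big(p_n^2\log(1/p_n)\big)^{\kappa/2}.$$

For $\kappa=1$, the condition $\varepsilon_n\to0$ is equivalent to $np_n^2\log n\to0$. It holds for (2.1), and for $p_n=\alpha\Delta_n^\varpi$ with any $\varpi>1/2$. Unless stated otherwise, $q$ is fixed.

**Theorem 1.** *Suppose that Assumption 1 holds.*

*(1) We have*

$$\frac{U_n}{n}\xrightarrow{P}\begin{cases}q&\text{on }\Omega_+,\text{ if }\varepsilon_n\to0,\\ 1&\text{on }\Omega_1,\text{ if Assumption 2 holds and }np_n^r\to\infty.\end{cases}$$

*The second limit does not require Assumption 1.*

*(2) If $\varepsilon_n\to0$, then $\mathcal T_n\to\mathcal N(0,1)$ stably in restriction to $\Omega_+$, and the limit is independent of $\mathcal F$.*

*(3) If Assumption 1 holds globally, there is $C=C(K,\kappa,T)$ such that, for all $n$, $p_n$, $q$ and $a\in(0,1]$,*

$$d_{TV}\big(\mathcal L(I_1,\dots,I_n),\mathrm{Bernoulli}(q)^{\otimes n}\big)\le P\Big(\inf_{t\le T}\sigma_t^2<a\Big)+\frac{C\varepsilon_n}{a^{3/2}\sqrt{q(1-q)}} .$$

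*If also $\kappa>1/2$, then*

$$d_{TV}\big(\mathcal L(R_1,\dots,R_n),\mathrm{Uniform}^{\otimes n}\big)\le P\Big(\inf_{t\le T}\sigma_t^2<a\Big)+\frac{C\varepsilon_n}{a^{3/2}} .$$

*If Assumption 1 is not global, these distances (the second for $\kappa>1/2$) still tend to zero when $P(\Omega_+)=1$ and $\varepsilon_n\to0$.*

The weights extend the central limit theorem to the whole null hypothesis.

**Theorem 2.** *Suppose that Assumptions 1–3 hold, that $1/\log n\le\eta_n\to0$, and that $\varepsilon_n=O(\eta_n^5)$. Then $\widetilde{\mathcal T}_n\to\mathcal N(0,1)$ stably in restriction to $\Omega_0$, and the limit is independent of $\mathcal F$. Moreover, $P(\Omega_1\cap\{\widetilde{\mathcal T}_n\ne\mathcal T_n\})\to0$.*

Let $z_{1-\theta}$ be the standard normal quantile of order $1-\theta$. The two theorems give the following decision rules.

**Corollary 1.** *Let Assumptions 1 and 2 hold with $\kappa=1$, and use the period (2.1). For an event $A$ of positive probability,*

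$$P(\mathcal T_n>z_{1-\theta}\mid A)\to\begin{cases}\theta&\text{if }A\subset\Omega_+,\\ 1&\text{if }A\subset\Omega_1.\end{cases}$$

*If Assumption 3 also holds and $\eta_n=(\log n)^{-1/10}$, the same is true of $\widetilde{\mathcal T}_n$, with $\Omega_0$ in place of $\Omega_+$.*

The condition $\varepsilon_n\to0$ cannot be weakened when $\kappa=1$. For $\kappa<1$ it gives the exact range of power periods for which the size is controlled uniformly.

**Proposition 1.** *(1) If $np_n^2\log n\not\to0$, there is a constant $\sigma>0$ such that, for $Y=\sigma W$, we have $\mathcal T_n\to\infty$ in probability along a subsequence.*

*(2) Let $\kappa<1$ and $p_n=\alpha\Delta_n^\varpi$ with $1/2<\varpi\le1/(2\kappa)$. There are continuous martingales $Y^{(n)}$ with $1/2\le\sigma^2\le3/2$, satisfying Assumption 1 globally with a common $K$, for which $\liminf_nP(\mathcal T_n>z_{1-\theta})>\theta$.*

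**Remark 1.** When $\kappa<1$, a power period meets both conditions in Theorem 1(1) only if $r<2\kappa$. One can instead keep the period (2.1) and count only $n'=\lceil(\log n)^2\rceil$ increments, chosen in advance. The proof of Theorem 1(3) then applies for large $n$, with $\sqrt{n'}$ replacing $\sqrt n$ in $\varepsilon_n$. For every $\kappa>0$ this test has asymptotic size $\theta$ when $P(\Omega_+)=1$. By Lemma 4 it is consistent for every $r<2$. Its rate is only $\sqrt{n'}$.

### 3.3. Asymptotic power

The rate of convergence under the null does not by itself measure the quality of a test. We therefore compare the type II error with that of all other tests.

**Theorem 3.** *Use the period (2.1) and take $q=q_n$ with $1/\log n\le q_n\to0$. Reject $H_0$ when $\mathcal T_n>z_{1-\theta}$.*

*(1) If Assumption 1 holds with $\kappa=1$ and $P(\Omega_+)=1$, the rejection probability tends to $\theta$.*

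*(2) Let $\sigma\equiv0$ and $|b_t|+\int(|x|^r\wedge1)F_t(dx)\le K$ for some $r\in(0,2)$. If $r<1$, assume also that $J$ is the sum of its jumps. Uniformly over such processes,*

$$P(\text{no rejection})\le\exp\{-(1-r/2+o(1))\,n\log n\}.$$

*(3) Consider any sequence of tests whose rejection probability under $Y=W$ stays bounded away from 1. If $Y$ is symmetric $\beta$-stable, $0<\beta<2$, these tests satisfy*

$$P(\text{no rejection})\ge\exp\{-(1-\beta/2)\,n\log n-O(n)\}.$$

Letting $r\downarrow\beta$ in (2) shows that our test attains the exponent in (3). It does so for all $\beta\in(0,2)$ at once, without knowledge of $\beta$.

## 4. A review of related approaches

KLJ compare two estimators of integrated volatility whose jump biases cancel. They add a vanishing perturbation to obtain power, and they estimate the variance of the result. Their proof uses the stable-like form of the jumps and the semimartingale form of $\sigma$. By examples (b) and (c), Corollary 1 needs neither. Under $H_1$ their statistic diverges at a rate $o(n^{1-\beta/2})$, for $\beta>1$ (their Remark 3.1). Ours diverges at rate $\sqrt n$ for every activity below 2. Neither JKL nor KLJ gives a finite-sample null approximation or an optimality result. Todorov and Tauchen (2014) give a different test, based on the normality of devolatilized increments, for null models with jumps of finite activity.

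Several ideas in this paper come from earlier work.

- The near uniformity of fractional parts goes back to Kosulajeff and to Tukey (1938). Delattre and Jacod (1997) and Rosenbaum (2009) developed it for diffusions observed with round-off error.
- Reiß (2013) tests the volatility of a Lévy process through the empirical characteristic function at a diverging frequency, and notes a distribution-free normal limit. Our count is a superposition of such statistics.
- Freezing the coefficients only just before the terminal time, as we do in Lemma 3, is the device of Fournier and Printems (2010).
- Liu (2026) imposes a time regularity condition on the jump exponent, similar to (3.2), for volatility estimation. That paper also obtains lower bounds from characteristics that react to the price within a sampling interval, as does Proposition 1(2).

The method has two limitations. Unlike the ratio of JKL, its limit under $H_1$ does not identify $\beta$. Also, our results do not cover prices rounded to a grid, so in applications the period should be well above the tick size.

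## 5. Microstructure noise

Suppose that we observe $Y^*_j=Y_{t_j}+\zeta_j$, where the noise sequence $(\zeta_j)$ is defined on an extension of the space and is independent of $\mathcal F$. We use pre-averaging (Jacod et al., 2009), as JKL suggested. Let

$$k=\lceil\sqrt n(\log n)^2\rceil,\qquad n'=\lfloor n/(2k)\rfloor,\qquad p_n=\alpha n^{-1/4},$$

and for $1\le j\le n'$ put

$$\overline Y_j=\frac1k\sum_{l=1}^k\big(Y^*_{2k(j-1)+k+l}-Y^*_{2k(j-1)+l}\big).$$

Let $\overline U_n$ be the number of $\overline Y_j$ within $qp_n/2$ of $p_n\mathbb Z$.

**Theorem 4.** *(1) Let Assumption 1 hold with $\kappa=1$ and let $P(\Omega_+)=1$. Whatever the law of the noise,*

$$d_{TV}\big(\mathcal L(\overline U_n),\mathrm{Binomial}(n',q)\big)\to0 .$$

*In particular, $(\overline U_n-n'q)/\sqrt{n'q(1-q)}\to\mathcal N(0,1)$ in law.*

*(2) Let Assumption 2 hold, and let the noise be centered with $\sup_j\sum_l|\mathrm{Cov}(\zeta_j,\zeta_l)|<\infty$. Then $\overline U_n/n'\to1$ in probability on $\Omega_1$.*

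## Appendix

Throughout, $C$ denotes a constant that may change from line to line. We write $E_{j-1}$ and $P_{j-1}$ for conditioning on $\mathcal G_{t_{j-1}}$. Filtrations satisfy the usual conditions. We use two published results.

**The Erdős–Turán inequality** (see Niederreiter and Philipp, 1973). Let $\pi$ be a probability measure on the circle $\mathbb R/\mathbb Z$, and let $D=\sup_A|\pi(A)-\mathrm{Leb}(A)|$, the supremum being over arcs. Then

$$D\le C\sum_{l\ge1}|\hat\pi(l)|/l .$$

Integration by parts also gives $|\int f\,d\pi-\int f\,dx|\le C_fD$ for $f$ of bounded variation.

**A stable limit theorem** (Jacod and Shiryaev, 2003, Theorem IX.7.28, with zero reference martingale). Let $\xi_j^n$ be $\mathcal G_{t_j}$-measurable with $|\xi_j^n|\le n^{-1/2}$. Assume that, in probability:

- $\sum_j|E_{j-1}\xi_j^n|\to0$;
- $\sum_{t_j\le t}E_{j-1}(\xi_j^n)^2\to V_t$ for each $t$, where $V$ is continuous;
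- $\sum_j|E_{j-1}(\xi_j^n\Delta_j^nN)|\to0$ for every bounded martingale $N$.

Then $\sum_j\xi_j^n\to\sqrt{V_T}\,\mathcal N(0,1)$ stably, with an independent normal variable.

### A.1. Proof of Theorem 1

We first prove four lemmas and a proposition. The first lemma is the key estimate. Its function $g$ is needed only for Theorem 4.

**Lemma 1.** *Let $X$ satisfy (3.1), (3.2) and $c\ge a$, where $a\in(0,1]$. Let $\lambda>0$ and $0\le s<t\le T$, and let $g:(s,t]\to[0,1]$ be a deterministic step function. Then*

$$\exp\Big(i\lambda\int_s^tg\,dX\Big)=M+\rho,$$

*where $M$ is the increment over $(s,t]$ of a square-integrable martingale with absolutely continuous predictable bracket, and*

$$\|\rho\|_2\le\exp\Big(-\frac{a\lambda^2}2\int_s^tg^2\Big)+\frac Ca(t-s)^{\kappa/2},\qquad C=C(K,\kappa,T).$$

*Proof.* Put $\mathcal E_u=\exp(i\lambda\int_s^ug\,dX)$ and $\Psi_u=\psi_u(\lambda g(u))$. By Itô's formula,

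$$L_u=\mathcal E_u-1+\int_s^u\mathcal E_y\Psi_y\,dy$$

is a sum of stochastic integrals with respect to $X^c$ and the compensated jump measure of $X$. Its predictable bracket is therefore absolutely continuous. By (3.1) it is bounded, and so it is a martingale.

Let $\bar\Psi_u$ be a jointly measurable version of $E[\Psi_u\mid\mathcal G_s]$, and set $\Gamma_u=\exp(-\int_u^t\bar\Psi_y\,dy)$. The path of $\Gamma$ is $\mathcal G_s$-measurable. Since $\operatorname{Re}\Psi_u\ge a\lambda^2g(u)^2/2$, the same holds for $\bar\Psi_u$. Hence

$$|\Gamma_u|\le\gamma(u):=\exp\Big(-\frac{a\lambda^2}2\int_u^tg^2\Big).$$

Integration by parts gives

$$\mathcal E_t=\int_s^t\Gamma_u\,dL_u+\Gamma_s-\int_s^t\Gamma_u\mathcal E_u(\Psi_u-\bar\Psi_u)\,du .$$

Let $M$ be the first term and $\rho$ the rest. With $\tau=t-s$, Minkowski's inequality and (3.2) yield

$$\|\rho\|_2\le\gamma(s)+K\int_s^t\gamma(u)\big(\lambda^2g(u)^2\tau^{\kappa/2}+(\lambda g(u))^{2-\kappa}+1\big)du .$$

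Since $\gamma'=a\lambda^2g^2\gamma/2$, we have $\int\gamma\lambda^2g^2\le2/a$. Hölder's inequality and $\gamma\le1$ then give

$$\int\gamma\,(\lambda g)^{2-\kappa}\le(2/a)^{1-\kappa/2}\tau^{\kappa/2}.$$

Finally, $\int\gamma\le\tau\le C\tau^{\kappa/2}$. ∎

**Lemma 2.** *Let $X$ satisfy (3.1) and (3.2). Enlarge the space and the filtration by an independent Brownian motion $W^*$. For $a\in(0,1]$ put*

$$X^a=X+\int\sqrt{(a-c)_+}\,dW^* .$$

*Then $X^a$ satisfies (3.1) and (3.2) with constant $2K$, and its spot variance is at least $a$. Almost surely, its increments equal those of $X$ on every interval on which $c\ge a$.*

*Proof.* We have $c_u=\lim_{\lambda\to\infty}2\psi_u(\lambda)/\lambda^2$. Dominated convergence and (3.2) give

$$\|c_u-E[c_u\mid\mathcal G_s]\|_2\le2K(u-s)^{\kappa/2}.$$

The exponent of $X^a$ is $\psi_u(\lambda)+\lambda^2(a-c_u)_+/2$, and $x\mapsto(a-x)_+$ is 1-Lipschitz. This proves the bounds. The last claim holds because a continuous martingale is constant wherever its bracket is. ∎

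For $l\ge1$ define

$$\lambda_l=2\pi l/p_n,\qquad \tau_l=\frac{2\log\lambda_l}{a\lambda_l^2}.$$

As $\lambda_1\ge4\pi$, the sequence $\tau_l$ is decreasing. As $p_n^2\log(1/p_n)\le1$ and $\kappa\le1$,

$$n\tau_1\le C\varepsilon_n^2/a. \tag{A.1}$$

**Lemma 3.** *Let $X$ be as in Lemma 1, let $Z$ be $\mathcal G_0$-measurable, and compute $R_j$ from $X+Z$. Assume $\tau_1\le\Delta_n$. Then*

$$e^{2\pi ilR_j}=H_{jl}(M_{jl}+\rho_{jl}),$$

*where $H_{jl}$ is $\mathcal G_{t_j-\tau_l}$-measurable with modulus 1, and $M_{jl}$ is a martingale increment over $(t_j-\tau_l,t_j]$ as in Lemma 1. With $\varphi_{jl}=E_{j-1}e^{2\pi ilR_j}$,*

$$\|\varphi_{jl}\|_2\le\|\rho_{jl}\|_2\le\frac{C\varepsilon_n}{a^{3/2}\sqrt n}\Big(\frac{1+\log l}{l^2}\Big)^{\kappa/2}. \tag{A.2}$$

*The discrepancy $D_j=\sup_A|P_{j-1}(R_j\in A)-\mathrm{Leb}(A)|$ over arcs satisfies*

$$\|D_j\|_2\le Ca^{-3/2}\varepsilon_n/\sqrt n. \tag{A.3}$$

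*Proof.* Take

$$H_{jl}=\exp\{i\lambda_l(\Delta_j^nZ+X_{t_j-\tau_l}-X_{t_{j-1}})\}$$

and apply Lemma 1 on $(t_j-\tau_l,t_j]$ with $g=1$. This gives

$$\|\rho_{jl}\|_2\le\lambda_l^{-1}+Ca^{-1}\tau_l^{\kappa/2}\le Ca^{-3/2}(\lambda_l^{-2}\log\lambda_l)^{\kappa/2}.$$

Now $\log\lambda_l\le C(1+\log l)\log(1/p_n)$ and $E_{j-1}(H_{jl}M_{jl})=0$, so (A.2) follows. The Erdős–Turán inequality gives (A.3), because $\sum_ll^{-1-\kappa}(1+\log l)^{\kappa/2}<\infty$. ∎

**Lemma 4.** *Suppose that $|b_t|+\int(|x|^r\wedge1)F_t(dx)\le K$ with $r\in(0,2)$. If $r<1$, suppose also that $J$ is the sum of its jumps. For $g$ as in Lemma 1 and $h\in(0,1]$,*

$$P\Big(\Big|\int_s^tg\,dJ\Big|>h\;\Big|\;\mathcal F_s\Big)\le C(t-s)h^{-r}.$$

*Proof.* A jump larger than $h$ occurs with conditional probability at most $K(t-s)h^{-r}$. Remove these jumps.

If $r\ge1$, what remains is a martingale with conditional variance at most $K(t-s)h^{2-r}$, plus a drift bounded by $K(t-s)h^{1-r}$. If $r<1$, what remains has conditional first absolute moment at most $K(t-s)h^{1-r}$. The inequalities of Chebyshev and Markov finish the proof. ∎

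**Proposition 2.** *Let $X$ satisfy (3.1) and (3.2), and let $Z$ be $\mathcal G_0$-measurable. Take $a_n\in(0,1]$ with $a_n^{-3/2}\varepsilon_n\to0$, and let $I'_j$ be the indicators computed from $X^{a_n}+Z$. Let $w_j\in\{0,1\}$ be $\mathcal G_{t_{j-1}}$-measurable. Assume that $n^{-1}\sum_{t_j\le t}w_j\to A_t$ in probability for each $t$, with $A$ continuous. Then*

$$n^{-1/2}\sum_jw_j(I'_j-q)\to\sqrt{q(1-q)A_T}\;\mathcal N(0,1)\quad\text{stably}.$$

*Proof.* By Lemma 2 and (A.1), Lemma 3 applies to $X^{a_n}$ for large $n$, and $n\tau_1\to0$. In this proof $R_j$ is computed from $X^{a_n}+Z$. Put $f=1_{[-q/2,q/2]}-q$ and $\xi_j^n=n^{-1/2}w_jf(R_j)$. Then

$$|E_{j-1}f(R_j)|\le D_j,\qquad |E_{j-1}f^2(R_j)-q(1-q)|\le D_j .$$

By (A.3), $\max_j\|D_j\|_2=o(n^{-1/2})$. This gives the first two conditions of the stable limit theorem. It remains to prove, for a bounded martingale $N$, that

$$n^{-1/2}\sum_jE\big|E_{j-1}[f(R_j)\Delta_j^nN]\big|\to0. \tag{A.4}$$

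Let $f_L$ be the Fourier partial sum of $f$ of order $L$. It has no constant term. Since $(f-f_L)^2$ has bounded variation,

$$E(f-f_L)^2(R_j)\le\int(f-f_L)^2dx+C_LED_j .$$

By the Cauchy–Schwarz inequality, the contribution of $f-f_L$ to (A.4) has upper limit at most $\|f-f_L\|_{L^2}\|N_T-N_0\|_2$. This tends to zero as $L\to\infty$. By conjugation, it therefore suffices to prove (A.4) with $e^{2\pi ilx}$ in place of $f(x)$, for each fixed $l\ge1$.

Use the decomposition of Lemma 3. The remainders contribute at most $\max_j\|\rho_{jl}\|_2\|N_T-N_0\|_2$, which tends to zero.

For the martingale terms, define a finite measure on $[0,T]$ by $Q(B)=E\int1_B\,d\langle N\rangle$. Choose a Lebesgue-null Borel set $S$ carrying its singular part, and put $O_j=(t_j-\tau_l,t_j]\setminus S$. The martingale defining $M_{jl}$ has an absolutely continuous bracket, so it is orthogonal to $\int1_S\,dN$. Hence

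$$E_{j-1}[H_{jl}M_{jl}\Delta_j^nN]=E_{j-1}\Big[H_{jl}M_{jl}\int1_{O_j}\,dN\Big].$$

For large $n$ we have $\|M_{jl}\|_2\le1+\|\rho_{jl}\|_2\le2$. These terms therefore contribute at most

$$2n^{-1/2}\sum_jQ(O_j)^{1/2}\le2\,Q\Big(\bigcup_jO_j\Big)^{1/2}.$$

The union avoids $S$ and has Lebesgue measure at most $n\tau_1\to0$. So the right side tends to zero, which proves (A.4). ∎

*Proof of part (2).* Fix $\chi$ and $a\in(0,1]$. Apply Proposition 2 with $w_j=1$ and $a_n=a/K$. If (3.3) holds and $\inf\sigma^2\ge a$, then $I'_j=I_j$ for all $j$. Thus the stable limit holds in restriction to this event. Now let $a$ and $\chi$ tend to zero.

*Proof of part (1).* The limit on $\Omega_+$ follows from part (2). On $\Omega_1$ we have $Y=Y_0+J$, so $I_j=0$ implies $|\Delta_j^nJ|>qp_n/2$. Localization and Lemma 4 give $n-U_n=O_P(p_n^{-r})=o_P(n)$ on $\Omega_1$.

*Proof of part (3).* Replace $X$ by $X^{a/K}$. This changes the data with probability at most $P(\inf\sigma^2<a)$. Absorbing powers of $K$ into $C$, we may then assume $c\ge a$.

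If $\tau_1>\Delta_n$, then (A.1) bounds $a^{-3/2}\varepsilon_n$ below by a positive constant, and the claims are trivial for large $C$. Otherwise Lemma 3 applies.

Relative entropy is convex and is bounded by the $\chi^2$ divergence. By the chain rule, the relative entropy of $\mathcal L(I_1,\dots,I_n)$ with respect to $\mathrm{Bernoulli}(q)^{\otimes n}$ is therefore at most

$$\sum_j\frac{E(E_{j-1}I_j-q)^2}{q(1-q)}\le\sum_j\frac{ED_j^2}{q(1-q)}\le\frac{C\varepsilon_n^2}{a^3q(1-q)}.$$

Pinsker's inequality gives the first bound.

If $\kappa>1/2$, (A.2) gives

$$E\sum_{l\ne0}|\varphi_{jl}|^2\le Ca^{-3}\varepsilon_n^2/n .$$

So the conditional law of $R_j$ has a square-integrable density. By Parseval's identity, its $\chi^2$ divergence from the uniform law is $\sum_{l\ne0}|\varphi_{jl}|^2$. The same argument gives the second bound.

If Assumption 1 is not global, add $\chi$ to both bounds. Then let $n\to\infty$, and afterwards $a,\chi\to0$. ∎

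### A.2. Proof of Theorem 2

Write $m=m_n$ and $\eta=\eta_n$, and let $B_j=\{\inf_{[t_{j-1},t_j]}\sigma^2<\eta^3\}$.

**Lemma 5.** *Let Assumptions 2 and 3 hold, with $1/\log n\le\eta\to0$. Then:*

*(i) $\sum_jw_j1_{B_j}=o_P(\sqrt n)$;*

*(ii) $P(\Omega_1\cap\{\sum_jw_j>0\})\to0$;*

*(iii) $n^{-1}\sum_{t_j\le t}w_j\to A_t:=T^{-1}\int_0^t1\{\sigma_s\ne0\}\,ds$ in probability.*

*Proof.* By localization, assume that $\sigma$ and the process in Assumption 2 are bounded. Put

$$Y^\circ=\int\sigma1\{\sigma^2\le2\eta^3\}\,dW+J .$$

By Chebyshev's inequality and Lemma 4, for large $n$,

$$P\big(|\Delta_j^nY^\circ|>\eta\sqrt{\Delta_n}\mid\mathcal F_{t_{j-1}}\big)\le8\eta+C\Delta_n^{1-r/2}\eta^{-r}\le1/16 .$$

A given weight computed from $Y^\circ$ is thus nonzero with probability at most $2^m16^{-m/2}=2^{-m}$. Since $n2^{-m}\to0$, all these weights vanish with probability tending to one. On $\Omega_1$ the processes $Y$ and $Y^\circ$ have the same increments, which proves (ii).

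Suppose that all weights of $Y^\circ$ vanish and that $w_j1_{B_j}=1$. Then $\sigma^2$ exceeds $2\eta^3$ somewhere in $[t_{j-m-1},t_j]$, for otherwise $Y$ and $Y^\circ$ would have the same increments there. So $\sigma^2$ oscillates by more than $\eta^3$ on this window.

The windows split into $m+1$ families of nonoverlapping intervals. Let $\mathcal V<\infty$ be the supremum, over partitions, of the sum of $v$th powers of absolute increments of $\sigma^2$. The number of such $j$ is at most $(m+1)\eta^{-3v}\mathcal V$. This grows at most like a power of $\log n$, which proves (i).

For (iii), put $j(t)=\lceil t/\Delta_n\rceil$. By (i),

$$\int_0^Tw_{j(t)}1\{\sigma_t=0\}\,dt\le\Delta_n\sum_jw_j1_{B_j}\xrightarrow{P}0 .$$

Each path has $\sigma_t=\sigma_{t-}$ for almost every $t$. By dominated convergence, it now suffices to show that, for fixed $t>0$ and $x>0$,

$$P(w_{j(t)}=0,\ |\sigma_{t-}|>2x)\to0. \tag{A.5}$$

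Let $s_n=t_{j(t)-m-1}$. Then $\sigma_{s_n}\to\sigma_{t-}$ and $E\sup_{s_n\le u<t}|\sigma_u-\sigma_{s_n}|^2\to0$. Together with Lemma 4, this gives

$$\Delta_l^nY/\sqrt{\Delta_n}=\sigma_{s_n}\Delta_l^nW/\sqrt{\Delta_n}+o_P(1),$$

with tail probabilities of the error tending to zero uniformly over $j(t)-m\le l<j(t)$. As $\eta\to0$, it follows that

$$\max_lP\big(|\Delta_l^nY|\le\eta\sqrt{\Delta_n},\ |\sigma_{s_n}|>x\big)\to0 .$$

By Markov's inequality, $P(w_{j(t)}=0,\ |\sigma_{s_n}|>x)$ is at most twice this maximum. This proves (A.5). ∎

To prove the theorem, fix $\chi$ and take $a_n=\eta^3/K$. Then $a_n^{-3/2}\varepsilon_n=O(\eta^{1/2})\to0$. The weights depend only on past observations, so Proposition 2 applies by Lemma 5(iii).

On the event (3.3) we have $I'_j=I_j$ outside $B_j$. Lemma 5(i) therefore gives $\sum_jw_j|I_j-I'_j|=o_P(\sqrt n)$ on that event. Letting $\chi\to0$, we obtain

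$$n^{-1/2}\sum_jw_j(I_j-q)\to\sqrt{q(1-q)A_T}\;\mathcal N(0,1)\quad\text{stably}.$$

On $\Omega_0$ we have $n^{-1}\sum_jw_j\to A_T>0$, and the first claim follows. The second claim is Lemma 5(ii). ∎

### A.3. Proof of Proposition 1

(1) For $Y=\sigma W$ the $I_j$ are i.i.d., and

$$EI_j-q=\Phi(x):=\sum_{l\ge1}\frac{2\sin(\pi lq)}{\pi l}e^{-l^2x},\qquad x=2\pi^2\sigma^2\Delta_n/p_n^2 .$$

The wrapped normal density is symmetric and strictly decreasing on $[0,1/2]$, so $\Phi>0$. Also $\Phi(0+)=1-q$, and $e^x\Phi(x)\to2\sin(\pi q)/\pi$ as $x\to\infty$. Hence $\Phi(x)\ge e^{-x}/C$ for all $x>0$.

Along a subsequence, $\Delta_n/p_n^2=O(\log n)$. For small $\sigma$ we then have $x\le\frac14\log n$, and so $E\mathcal T_n\ge n^{1/4}/C$. The variance of $\mathcal T_n$ is bounded, and the claim follows.

(2) For large $n$, let $Y=Y^{(n)}$ solve $dY_t=\sigma_t\,dW_t$ with

$$\sigma_t^2=1-p_n^\kappa\cos\big(2\pi(Y_t-Y_{t_{j-1}})/p_n\big),\qquad t\in[t_{j-1},t_j).$$

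For $u\in[t_{j-1},t_j)$, forecast $\sigma_u^2$ by $\sigma_s^2$ if $s\ge t_{j-1}$, and by $1-p_n^\kappa$ otherwise. The $L^2$ error is at most

$$Cp_n^\kappa\min\big(1,\sqrt{u-s}/p_n\big)\le C(u-s)^{\kappa/2}.$$

So Assumption 1 holds globally with $X=Y$ and a common $K$.

The $R_j$ are i.i.d. Each is distributed as the position at time $\Delta_n/p_n^2$ of the diffusion on the circle started at 0 with variance function $1-p_n^\kappa\cos2\pi x$. Its invariant density is proportional to the reciprocal of this function. The coefficients are uniformly elliptic and uniformly smooth, so the transition densities at time 1 have a common positive lower bound. Doeblin's theorem gives

$$EI_j=q+p_n^\kappa\frac{\sin(\pi q)}{\pi}+O(p_n^{2\kappa})+O\big(e^{-\Delta_n/(Cp_n^2)}\big).$$

Since $1/2<\varpi\le1/(2\kappa)$, we get $EI_j\to q$ and $\liminf\sqrt n\,(EI_j-q)>0$. The central limit theorem for binomial variables completes the proof. ∎

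### A.4. Proof of Theorem 3

(1) By Theorem 1(3), the vector of residues approaches the uniform law in total variation. This statement does not involve $q$. Hence $U_n$ approaches $\mathrm{Binomial}(n,q_n)$ in total variation. Since $nq_n\to\infty$, the claim follows.

(2) Put $h=q_np_n/2$. By Lemma 4, each increment exceeds $h$ in absolute value with conditional probability at most

$$\pi_n=C\Delta_nh^{-r}=n^{-(1-r/2)+o(1)}.$$

If the test does not reject, then $U_n\le nq_n+|z_{1-\theta}|\sqrt n=o(n)$. So at least $n-o(n)$ increments exceed $h$. A union bound over index sets and successive conditioning bound the probability of this event by $2^n\pi_n^{\,n-o(n)}$, as required.

(3) The density of a symmetric $\beta$-stable variable is at least $C^{-1}(1+|x|)^{-1-\beta}$. Put $s=\Delta_n^{1/\beta-1/2}$, which is at most 1 for large $n$. By scaling, the density of $\Delta_j^nY/\sqrt{\Delta_n}$ is at least

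$$C^{-1}s^\beta(s+|x|)^{-1-\beta}\ge C^{-1}\Delta_n^{1-\beta/2}\phi(x),$$

where $\phi$ is the standard normal density. The joint density of the increments is thus everywhere at least $(\Delta_n^{1-\beta/2}/C)^n$ times their joint density under $Y=W$. Integrating the acceptance function of the test gives the bound. ∎

### A.5. Proof of Theorem 4

Put $d=k\Delta_n$, which is of order $n^{-1/2}(\log n)^2$. We can write $\overline Y_j=\int g_j\,dY+\bar\zeta_j$, where $\bar\zeta_j$ depends only on the noise. The step function $g_j$ is supported on the block $(2(j-1)d,2jd]$. On the $m$th sampling interval of that block it equals $\min(m-1,2k-m+1)/k$.

With $t=2jd$, it follows that $g_j(u)\ge(t-u)/d$ on $(t-d,t]$. Hence

$$\int_{t-\tau}^tg_j^2\ge\frac{\tau^3}{3d^2},\qquad \tau\le d. \tag{A.6}$$

(1) As in the proof of Theorem 1(3), we may assume that $Y=X+Z$ and $c\ge a$ for a fixed $a>0$. Add the noise to $\mathcal G_0$. By independence, this preserves the characteristics of $X$ and the bounds (3.1) and (3.2). Keep $\lambda_l=2\pi l/p_n$, and now choose

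$$\tau_l=\Big(\frac{6d^2\log\lambda_l}{a\lambda_l^2}\Big)^{1/3}.$$

Since $\lambda_1^2d$ is of order $(\log n)^2$, we have $\tau_1=o(d)$. Also $\tau_l\le C\tau_1\big((1+\log l)/l^2\big)^{1/3}$.

Apply Lemma 1 on $(t-\tau_l,t]$ and use (A.6). This gives

$$\big\|E[e^{i\lambda_l\overline Y_j}\mid\mathcal G_{2(j-1)d}]\big\|_2\le\lambda_l^{-1}+C\tau_l^{1/2}.$$

Let $\overline D_j$ be the discrepancy of the conditional law of $\overline Y_j/p_n$ modulo 1. By the Erdős–Turán inequality,

$$E\overline D_j^2\le C(p_n^2+\tau_1)=o(d),$$

uniformly in $j$. As $n'\le T/d$, we get $\sum_jE\overline D_j^2\to0$. The entropy argument for Theorem 1(3) now proves the claim.

(2) After localization, Lemma 4 and Chebyshev's inequality give, uniformly in $j$,

$$P\Big(\Big|\int g_j\,dJ+\bar\zeta_j\Big|>qp_n/2\Big)\le Cd\,p_n^{-r}+\frac{C}{kp_n^2}\le Cn^{(r-2)/4}(\log n)^2+\frac{C}{(\log n)^2}\to0 .$$

On $\Omega_1$ the variable inside the absolute value is $\overline Y_j$. Markov's inequality gives $\overline U_n/n'\to1$ in probability on $\Omega_1$. ∎
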